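# Undecidability of stability for Markovian stochastic approximation with and without expanding projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood estimates for Gibbs random fields are often computed by a stochastic approximation driven by a Gibbs sampler. The state space is finite, the updates are bounded and the mean field is the gradient of a strictly concave function. The only obstacle to convergence is the loss of ergodicity at large parameter values. We show that this obstacle makes stability undecidable, already for Ising models with four parameters. Without projections, almost sure convergence is $\Pi^0_2$-complete. With projections on boxes of radius $R_n$, every model is convergent if $R_n=o(\log n)$, whereas for regularly growing radii with $R_n/\log n\to\infty$ no algorithm can enumerate the convergent models. In particular, no system of checkable sufficient conditions covers all of them. The results allow for random step sizes and for polynomially many sampler steps between updates.

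**Keywords:** expanding projections; Gibbs sampler; Ising model; stability; stochastic approximation; undecidability

## 1. Introduction

Stochastic approximation with Markovian dynamic seeks a zero of a function $h(\theta)=\pi_\theta(H)$ by means of a Markov kernel $P_\theta$ with invariant distribution $\pi_\theta$. A classical use is maximum likelihood estimation in Gibbs random fields [21], known in machine learning as persistent contrastive divergence [19].

By an *Ising model with $d$ parameters* we mean a map $s:\mathsf X=\{0,1\}^N\to\mathbb R^d$, whose components are rational polynomials of degree at most two, together with an observed mean $\bar s\in\mathbb Q^d$. We put
$$
H(x):=\bar s-s(x),\qquad E_\theta(x):=\langle\theta,H(x)\rangle,\qquad \pi_\theta(x)\propto \exp\langle\theta,s(x)\rangle\propto \exp(-E_\theta(x)),
$$
and call $E_\theta$ the energy. The model is *admissible* if $0$ is interior to the convex hull of $H(\mathsf X)$, which can be checked by linear programming. The log-likelihood $\ell(\theta)=-\log\sum_x\exp(-E_\theta(x))$ is then strictly concave and has a unique maximiser $\theta^*$. Its gradient is $h$.

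Let $P_\theta$ be the Gibbs sampler which resamples one uniformly chosen spin. Let $\Pi_n$ be the coordinatewise projection on $\mathcal R_n:=[-R_n,R_n]^d$.

**Algorithm 1.1.** Start from $(\theta_0,X_0)\in\mathcal R_0\times\mathsf X$ and, for $n\ge0$, let
$$
X_{n+1}\mid\mathcal F_n\sim P_{\theta_n}(X_n,\cdot),\qquad
\theta_{n+1}=\Pi_{n+1}\bigl(\theta_n+\gamma_{n+1}H(X_{n+1})\bigr),
$$
where $\mathcal F_n=\sigma(X_0,\dots,X_n)$. The choice $R_n\equiv\infty$ gives the unmodified Robbins–Monro algorithm.

We call an admissible model *convergent* if $\theta_n\to\theta^*$ almost surely from $(\theta_0,X_0)=(0,0)$. With exact draws from $\pi_{\theta_n}$, every admissible model would be convergent. The mixing time of $P_\theta$ may, however, grow exponentially with $\theta$, and Younes [22] showed that such a loss of ergodicity can make a Robbins–Monro algorithm diverge.

The literature has responded in two ways. One is to modify the recursion, by restarts [2], by projection on a set of rapidly mixing parameters [9], or by expanding projections [1, 4]. Andrieu and Vihola [4] prove stability when the ergodicity constants on $\mathcal R_n$ grow at most like a small power of $n$. For Algorithm 1.1 this amounts in general to logarithmic radii. The other is to look for verifiable conditions under which the unmodified recursion is stable, such as joint drift conditions [3] or conditions on a scaling limit [7, 17]. All these conditions are only sufficient. It is natural to ask whether they can be refined into a complete criterion, which would tell when projections can be dropped or allowed to expand faster.

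We show that they cannot. For $\gamma_n=cn^{-\alpha}$ with $\alpha\in(0,1)$, our results read as follows.

1. If $R_n=o(\log n)$, every admissible model is convergent (Theorem 2.5). This part is in the spirit of [4, 22].
2. If $R_n$ is of order $(\log n)^p$ with $p>1$, or of order $n^p$ with $0<p<1-\alpha$, the convergent models with $d=4$ are not recursively enumerable (Theorem 5.3).
3. If $R_n\equiv\infty$, or $R_n$ is of order $n^p$ with $p\ge1-\alpha$, convergence for $d=4$ is $\Pi^0_2$-complete, provided the sequences are computable (Theorem 5.1). That is, it is exactly as hard as deciding whether a computer program halts on all inputs.

Here "of order" means asymptotic to a constant multiple. Convergence and boundedness of $(\theta_n)$ coincide almost surely, so the same statements hold for stability.

The mechanism is the following. When $\theta_n$ is much larger than $\log n$, the sampler is frozen in a local minimum of the energy. The parameter moves along a straight line and raises the energy of that minimum, an effect pointed out in [20], until the sampler falls into another one. We arrange that each minimum empties one coordinate of $\theta$ into another, and that the next minimum is selected by comparing two coordinates. Ratios of coordinates then serve as counters.

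There are two difficulties. First, the sampler is reversible and the same vector $H(x)$ gives both the energy and the velocity, so transitions cannot be prescribed freely. Second, almost sure convergence concerns all trajectories, including those that start from meaningless states or suffer thermal errors. We handle these with a group of guard spins, which forces convergence whenever $\theta_n$ leaves the region where the computation is reliable.

Reductions from counter machines have been used to prove undecidability of stability for piecewise affine maps [6], constrained random walks [10] and queueing networks [11]. See also [5] for systems with piecewise constant derivatives, [13] for almost sure termination, and [8] for the computational power of online gradient descent on adversarial data. In those works the transition rule or the input sequence is designed directly. Here the algorithm is fixed and its mean field is globally stable. The cyclic emptying of coordinates is modelled on the unstable networks of Kumar and Seidman [14], and the comparison of energy barriers with $\log n$ comes from simulated annealing [12]. Parameter drift caused by a frozen sampler is discussed for restricted Boltzmann machines in [18].

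Section 2 reduces the analysis to three pathwise properties and establishes a dichotomy for all admissible models. Section 3 constructs a model from a program, and Section 4 shows that its divergent trajectories execute that program. Section 5 contains the undecidability results. The constants are listed in Appendix B.

## 2. General stability results

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell^1$ norm. The coordinates of $\theta$ are $\theta^1,\dots,\theta^d$. We put $J:=2^N$ and $t_n:=\sum_{k\le n}\gamma_k$. Unless stated otherwise, constants $c,C>0$, terms $o(1)$ and the phrase "$n$ large" may depend on the model and on the sequences $(\gamma_n)$, $(R_n)$, but not on the trajectory. The following is assumed throughout.

**Condition 2.1.** The step sizes $\gamma_n\ge0$ and the radii $R_n\in(0,\infty]$ are deterministic. The radii are non-decreasing and tend to infinity. There is a rational $\eta\in(0,1)$ such that
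$$
\sup_n n^\eta\gamma_n<\infty\qquad\text{and}\qquad\liminf_n n^{-\eta}t_n>0 .
$$

**Remark 2.2.** The condition holds for $\gamma_n=cn^{-\alpha}$ with $\alpha\in(0,1)$. Since zero steps are allowed, it still holds if the sampler is run for polynomially many steps between updates.

It also holds almost surely for the random steps $c\,n^{-\eta_\gamma}\mathbb I\{U_n\le c'n^{-\eta_p}\}$ of [4] when $\eta_\gamma+\eta_p<1$. In that case $t_n$ is asymptotic to a deterministic multiple of a power of $n$, and our reductions apply after conditioning on the steps. The choice $\gamma_n=c/n$ is not covered.

### 2.1. Typical trajectories

If $x$ and $x'$ differ in one spin and $\Delta=E_\theta(x')-E_\theta(x)$, then $P_\theta(x,x')=N^{-1}(1+\mathrm e^{\Delta})^{-1}$. Hence
$$
(2N)^{-1}\mathrm e^{-\Delta_+}\le P_\theta(x,x')\le N^{-1}\mathrm e^{-\Delta_+}.\tag{2.1}
$$
The *$\theta$-cost* of a path of single-spin moves is the sum of the terms $\Delta_+$ along it. Erasing loops does not increase the cost, so paths may be taken shorter than $J$.

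We call $B>0$ a *depth bound* if, for all $\theta$, every minimiser of $E_\theta$ can be reached from every state at $\theta$-cost at most $B|\theta|$. Every admissible model has one, for instance $2N\max_x\|H(x)\|_1$. Fix a depth bound and put $\xi_k:=H(X_{k+1})-h(\theta_k)$.

**Definition 2.3.** A trajectory is *typical from $n_0$* if the following hold for all $n\ge n_0$.

- **(T1)** $E_{\theta_n}(X_{n+1})-E_{\theta_n}(X_n)\le2\log n$.
- **(T2)** For every $A\subset\mathsf X$, there are at most $n^{\eta/2}$ times $k>n$ such that $X_{n+1},\dots,X_k\notin A$ and $A$ can be reached from $X_k$ at $\theta_k$-cost at most $(\eta/4)\log n$.
- **(T3)** If $|\theta_n|\le\eta\log n/(8B)$, then $\bigl|\sum_{k=n}^{l-1}\gamma_{k+1}\xi_k\bigr|\le n^{-\eta/10}$ for all $l>n$ with $t_l-t_n\le1$.

It is *typical* if it is typical from some $n_0$.

**Lemma 2.4.** *For $n_0$ large, $\mathbb P(\text{typical from }n_0\mid\mathcal F_{n_0})\ge1-C/n_0$. In particular, almost every trajectory is typical.*

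*Proof.* It suffices to show that, given $\mathcal F_n$, each property fails at a large time $n$ with probability at most $n^{-2}$. For (T1) this follows from (2.1).

For (T2), fix $A$. Let $k_1<k_2<\cdots$ be the times after $n$ at which $A$ can be reached at the stated cost. The parameter moves by $o(1)$ in $J$ steps. By (2.1), given $\mathcal F_{k_j}$, the set $A$ is therefore visited during $[k_j,k_j+J)$ with probability at least $cn^{-\eta/4}$. Since $k_{j+J}\ge k_j+J$, property (T2) fails with probability at most
$$
2^J(1-cn^{-\eta/4})^{n^{\eta/2}/J-1}.
$$

For (T3), let $m=\lceil n^{\eta/4}\rceil$. All the parameter values involved satisfy $|\theta|\le|\theta_n|+C$. The holding probability at a minimiser $x^*$ of $E_\theta$ is at least $1/2$, so $P_\theta^J(x,x^*)\ge cn^{-\eta/8}$ for all $x$. Thus $P_\theta^m(x,\cdot)$ is within $C\exp(-cn^{\eta/8})$ of $\pi_\theta$ in total variation.

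The maps $\theta\mapsto P_\theta$ and $h$ are globally Lipschitz, and the parameter moves by at most $Cmn^{-\eta}$ in $m+1$ steps. Coupling with the chain frozen at $\theta_{k-m}$ gives
$$
\bigl|\mathbb E[\xi_k\mid\mathcal F_{k-m}]\bigr|\le Cm^2n^{-\eta}\le Cn^{-\eta/2},\qquad k\ge n+m .
$$
Sorted by the residue of $k$ modulo $m+1$, the terms $\gamma_{k+1}(\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-m}])$ form $m+1$ martingale difference sequences. On the range considered, $\sum\gamma_{k+1}^2\le Cn^{-\eta}$. By the maximal Azuma inequality, each of these martingales stays below $n^{-3\eta/8}$ in norm, except with probability $C\exp(-cn^{\eta/4})$. The first $m$ terms contribute at most $Cmn^{-\eta}$. Outside the exceptional events, the sum in (T3) is at most $Cn^{-\eta/8}$. ∎

### 2.2. A dichotomy

**Theorem 2.5.** *Consider an admissible model with depth bound $B$, and let $b:=\eta/(16\sqrt d\,B)$. Every typical trajectory either converges to $\theta^*$ or satisfies $|\theta_n|>b\log n$ for all sufficiently large $n$. In particular, $\theta_n\to\theta^*$ almost surely if $\limsup R_n/\log n<b$.*

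*Proof.* Fix $\varepsilon\in(0,1)$. By strict concavity there is $\zeta>0$ such that $\langle\theta-\theta^*,h(\theta)\rangle\le-\zeta$ whenever $\|\theta-\theta^*\|\ge\varepsilon/2$. For a small $\delta>0$ and a large $n$, let $n^+$ be the first index with $t_{n^+}-t_n\ge\delta$. Between $n$ and $n^+$ the parameter moves by at most $C\delta\le\varepsilon/2$.

Since $\theta^*\in\mathcal R_n$, projections do not increase the distance to $\theta^*$. Hence, for $k\ge n$,
$$
\|\theta_{k+1}-\theta^*\|^2\le\|\theta_k-\theta^*\|^2+2\gamma_{k+1}\langle\theta_k-\theta^*,h(\theta_k)+\xi_k\rangle+C\gamma_{k+1}^2 .
$$
Suppose that $\|\theta_n-\theta^*\|\ge\varepsilon$ and $|\theta_n|\le\eta\log n/(8B)$. Sum over $n\le k<n^+$, replace $\theta_k$ by $\theta_n$ in the product with $\xi_k$, and use (T3). If $\delta$ is small and $n$ is large, this gives
$$
\|\theta_{n^+}-\theta^*\|^2-\|\theta_n-\theta^*\|^2\le-2\zeta\delta+C\delta^2+Cn^{-\eta/10}\log n\le-\zeta\delta .
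$$

Assume now that $|\theta_n|\le b\log n$ for infinitely many $n$, and start from a sufficiently late such time. There $\|\theta_n-\theta^*\|\le\eta\log n/(16B)+C$. Along $n,n^+,n^{++},\dots$ the distance decreases until it is below $\varepsilon$, so the hypothesis of (T3) remains valid. Afterwards it never exceeds $2\varepsilon$. As $\varepsilon$ is arbitrary, $\theta_n\to\theta^*$. ∎

To produce divergent trajectories we need to reach prescribed states.

**Lemma 2.6.** *Consider an admissible model. For $n$ large, any value of $(\theta_n,X_n)$ and any $(\vartheta,x)\in\mathcal R_n\times\mathsf X$, there is $n_0\ge n$ with $t_{n_0}-t_n\le C(1+|\theta_n-\vartheta|)$ such that*
$$
\mathbb P\bigl(X_{n_0}=x,\ |\theta_{n_0}-\vartheta|\le1\mid\mathcal F_n\bigr)>0 .
$$

*Proof.* Every finite path, with holding allowed, has positive probability. By admissibility, for each $\theta$ there is a state $y$ with $\langle\theta-\vartheta,H(y)\rangle\le-c\|\theta-\vartheta\|$. If $\|\theta-\vartheta\|>1/2$, walk to $y$ in at most $N$ steps and stay there until $t$ has increased by a small fixed $\delta$. Projections do not increase the distance to $\vartheta$, so this distance decreases by at least $c\delta/2$. Repeat until it is at most $1/2$, and then walk to $x$. ∎

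## 3. An Ising model associated with a program

From now on $d=4$, coordinates are indexed modulo 4, and $e_1,\dots,e_4$ is the standard basis. We put $\mathbf 1:=\sum_ie_i$ and $\sigma(\theta):=\langle\theta,\mathbf 1\rangle$, and
$$
M:=256,\qquad\Lambda:=10^4M,\qquad\mu(\theta):=\min_{i\ne l}\frac{\theta^i+M^2\theta^l}{1+M^2}.
$$

### 3.1. Cyclic programs

A *cyclic program* acts on three positive numbers $u_1,u_2,u_3$, indexed modulo 3 and called *contents*. It is a finite set $Q$ of instructions. Each $q\in Q$ has

- an index $j(q)\in\mathbb Z_3$;
- a rational *gain* $\kappa_q$ and a rational *threshold* $\tau_q$, both in $[2/M,M/2]$;
- two successors $q^+,q^-\in Q$ with $j(q^\pm)=j(q)+1$.

Write $j=j(q)$. To *execute $q$ with cap $R$* is to replace $u_j$ by $\min\{\kappa_qu_j,R\}$, and then to pass to $q^+$ if the new value is at least $\tau_qu_{j+1}$, and to $q^-$ otherwise.

An execution *with error $\rho$* produces contents $u'$, each within a factor $\mathrm e^{\rho}$ of its prescribed value. It passes to $q^+$ only if $u_j'\ge\mathrm e^{-\rho}\tau_qu'_{j+1}$, and to $q^-$ only if $u_j'\le\mathrm e^{\rho}\tau_qu'_{j+1}$.

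Replacing $Q$ by $Q\times\mathbb Z_4\times\{+,-\}$, we may assume that $q^+\ne q^-$ and that each instruction has a *phase* $i(q)\in\mathbb Z_4$ with $i(q^\pm)=i(q)+1$.

### 3.2. The model

For each $q\in Q$ take two *program spins*, named $q$ and $\bar q$. We identify a configuration of the program spins with the set $S$ of those equal to one. The *legal* configurations are
$$
\{q\},\quad\{q,\bar q\},\quad\{\bar q\},\quad\{\bar q,q^+\},\quad\{\bar q,q^-\},\qquad q\in Q .
$$
We denote the set of these five by $\mathsf S_q$. Define
$$
f(S):=\tfrac12(\#S-1)(\#S-2)+\#\{\text{illegal two-element subsets of }S\}.
$$
This is an integer-valued polynomial of degree two in the spins. It vanishes on legal configurations and is positive on the others. From an illegal configuration one move decreases $f$: add a spin if $S$ is empty, and remove one otherwise.

A polynomial of degree two can take arbitrary values on the sets with at most two elements. Let $v$ be the $\mathbb Q^4$-valued one which vanishes on the illegal such sets and, with $i=i(q)$, satisfies
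$$
\begin{aligned}
v(\{q\})&=\kappa_qe_{i-1}-e_i,\\
v(\{q,\bar q\})=v(\{\bar q\})&=v(\{q\})+Me_i,\\
v(\{\bar q,q^\pm\})&=v(\{\bar q\})\mp M^{-1}(e_{i-1}-\tau_qe_{i+1}).
\end{aligned}\tag{3.1}
$$

Next let $\mathcal G$ consist of the twelve vectors
$$
\frac{\eta}{8\Lambda}\cdot\frac{e_i+M^2e_l}{1+M^2},\qquad i\ne l .
$$
For each $a\in\mathcal G$ take a group of nine *guard spins*: one spin $g_a$, and eight spins $o_{a,z}$ with $z\in\{\pm e_1,\dots,\pm e_4\}$. Thus $N=2\,\#Q+108$. With $D:=1+2\max_S\|v(S)\|_1$, put
$$
H_0:=v(S)+Df(S)\mathbf 1+\sum_ag_a\,a,\qquad H_1:=\sum_{a,z}o_{a,z}\bigl(z+2(1-g_a)\mathbf 1\bigr).
$$
Finally, set
$$
B_0:=\max_x\|H_0(x)\|_1,\qquad B:=4NB_0,\qquad b:=\frac{\eta}{32B},\qquad K:=24B_0+\frac{36J}{b}.
$$
The model is given by $H:=H_0+KH_1$, that is, by $s=-H$ and $\bar s=0$. It is an Ising model with four parameters and can be computed from the program and $\eta$. We write $U_\theta:=\langle\theta,H_1\rangle$.

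**Lemma 3.1.** *Suppose that $\mu(\theta)>0$.*

1. *The three largest coordinates of $\theta$ are at least $\mu(\theta)$, and $\sigma(\theta)\ge|\theta|$.*
2. *Any linear combination of three distinct coordinates with coefficients in $[1/M,M]$ is at least $\mu(\theta)/M$.*
3. *Suppose that all guard spins vanish. Then a legal configuration can be reached at zero cost. From a legal configuration, every move that makes it illegal or turns on a guard spin costs at least $\eta\mu(\theta)/(8\Lambda)$.*

*Proof.* Let $\theta^l$ be the smallest coordinate. For $i\ne l$ we have $\theta^i\ge\mu(\theta)$ and $\theta^l>-\theta^i/M^2$. This gives (1). In (2), one of the large coordinates compensates for a possibly negative one, and another contributes at least $\mu(\theta)/M$.

For (3), a unit change of $f$ changes the energy by $D\sigma(\theta)\ge D|\theta|$, while $\langle\theta,v\rangle$ changes by at most $(D-1)|\theta|$. So a move that decreases $f$ is free, and one that increases $f$ costs at least $|\theta|\ge\mu(\theta)$. Turning on $o_{a,z}$ costs at least $K|\theta|$. Turning on $g_a$ costs $\langle\theta,a\rangle\ge\eta\mu(\theta)/(8\Lambda)$. ∎

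The next lemma shows that the guard spins create wells of depth of order $K$, while the depth bound does not depend on $K$.

**Lemma 3.2.** *Let $\theta\ne0$ and $A_\theta:=\{x:U_\theta(x)\le-|\theta|/2\}$. For each $a\in\mathcal G$, the set $A_\theta$ can be reached from any state at $\theta$-cost at most $\langle\theta,a\rangle_+$. It can be reached at zero cost if some guard spin equals one. Moreover, the model is admissible and $B$ is a depth bound.*

*Proof.* To *relax* a state is to set each $o_{a,z}$ to one if its coefficient in $U_\theta$ is negative, and to zero otherwise. This has zero cost. After relaxing, all terms of $U_\theta$ are non-positive, and one term of group $a$ is at most $-|\theta|+2(1-g_a)\sigma(\theta)$. So relaxing leads to $A_\theta$ if $g_a=1$ or $\sigma(\theta)\le|\theta|/4$.

Otherwise, turn on $g_a$ before relaxing. This changes the energy by
$$
\langle\theta,a\rangle-2K\sigma(\theta)\sum_zo_{a,z}\le\langle\theta,a\rangle .
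$$
The change is negative if some $o_{a,z}=1$, because $2K\sigma(\theta)>K|\theta|/2$ and $\langle\theta,a\rangle\le2B_0|\theta|$. This proves the first two claims. Since $E_\theta<0$ on $A_\theta$ for every $\theta\ne0$, the model is admissible.

For the last claim, start from any state. Set all $g_a$ to one if $\sigma(\theta)\ge0$, and to zero otherwise. Then relax, and set all program spins to zero. The resulting state $x^\circ$ depends only on $\theta$. There are at most $N$ moves and none increases $U_\theta$, so the cost is at most $2NB_0|\theta|$. If the starting state minimises $E_\theta$, the reversed path costs no more than the path itself. Passing through $x^\circ$, we can therefore reach any minimiser from any state at cost at most $B|\theta|$. ∎

### 3.3. Confinement of divergent trajectories

Let $S_n$ be the configuration of the program spins in $X_n$. We call a time $n\ge2$ *regular* if all guard spins vanish, $S_n$ is legal and $\mu(\theta_n)\ge\Lambda\log n$.

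**Proposition 3.3.** *Almost surely, either $\theta_n\to\theta^*$ or all sufficiently large times are regular.*

*Proof.* Consider a typical trajectory which does not converge to $\theta^*$. By Theorem 2.5, $|\theta_n|>b\log n$ from some time on. Let $I_n$ be the set of integers in $(n,n+n^{\eta/2}+1]$. On $I_n$ we have $\theta_k=\theta_n+o(1)$.

We first show that the inequality
$$
U_{\theta_n}(X_n)\le-|\theta_n|/3\tag{3.2}
$$
holds only finitely often. Suppose that it holds at a sufficiently late time $n$. By (T1), each move made during $I_n$ raises $E_{\theta_n}$ by at most $3\log n$. Erasing loops gives $E_{\theta_n}(X_k)\le E_{\theta_n}(X_n)+3J\log n$ for $k\in I_n$. By the choice of $K$,
$$
U_{\theta_n}(X_k)\le-\frac{|\theta_n|}{3}+\frac{2B_0|\theta_n|+3J\log n}{K}\le-\frac{|\theta_n|}{4},\qquad k\in I_n .
$$
In particular, some guard spin equals one at each of these times. By Lemma 3.2 and (T2), $X_k\in A_{\theta_n}$ for some $k\in I_n$, and then (3.2) holds at time $k$.

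Iterating, we obtain $U_{\theta_k}(X_{k+1})\le-|\theta_k|/5$ for all $k\ge n$. Hence $E_{\theta_k}(X_{k+1})\le-|\theta_k|$, and
$$
\|\theta_{k+1}\|^2\le\|\theta_k\|^2+2\gamma_{k+1}E_{\theta_k}(X_{k+1})+C\gamma_{k+1}^2\le\|\theta_k\|^2-\gamma_{k+1}.
$$
This contradicts $t_k\to\infty$.

If $\mu(\theta_n)<\Lambda\log n$, then $\langle\theta_n,a\rangle<(\eta/8)\log n$ for some $a\in\mathcal G$. For late $n$, Lemma 3.2 and (T2) then give (3.2) at some time of $I_n$. So $\mu(\theta_n)\ge\Lambda\log n$ from some time on.

Suppose that a guard spin equals one at a large time $n$ with $|\theta_n|\ge1$. By Lemma 3.2 and (2.1), the conditional probability that (3.2) holds within $J$ steps is at least $c>0$. By the conditional Borel–Cantelli lemma, the guard spins eventually vanish, almost surely on the event of non-convergence.

Lemma 3.1(3) and (T2) now show that legal configurations are visited at arbitrarily late times. As seen in the proof of that lemma, a move to an illegal configuration costs at least $|\theta_n|>2\log n$. By (T1), $S_n$ is eventually legal. ∎

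## 4. Execution of the program

Let $i=i(q)$. By (3.1), when the guard spins vanish, the moves leading from $\{q\}$ to $\{q^\pm\}$ change the energy as follows.

| Move | Change of energy |
|---|---|
| $\{q\}\to\{q,\bar q\}$ | $M\theta^i$ |
| $\{q,\bar q\}\to\{\bar q\}$ | $0$ |
| $\{\bar q\}\to\{\bar q,q^\pm\}$ | $\mp M^{-1}(\theta^{i-1}-\tau_q\theta^{i+1})$ |
| $\{\bar q,q^\pm\}\to\{q^\pm\}$ | $-\bigl[(\kappa_q\mp M^{-1})\theta^{i-1}+(M-1-\kappa_{q^\pm})\theta^i+(1\pm\tau_q/M)\theta^{i+1}\bigr]$ |

These moves and their reversals are the only moves between legal configurations. The three coefficients in the last row lie in $[1/M,M]$. By Lemma 3.1(2), at a regular time $n$ the last move lowers the energy by at least $10^4\log n$, so (T1) forbids its reversal. This is what gives the reversible sampler a direction.

One of the two moves in the third row is always free. Consequently, at a regular time:

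> (∗) One of $\{q^+\}$, $\{q^-\}$ can be reached at zero cost from each configuration of $\mathsf S_q$ other than $\{q\}$, and also from $\{q\}$ if $\theta^i\le0$.

When $S_n=\{q\}$, we write $n'$ for the first $k>n$ at which $S_k$ is $\{q^+\}$ or $\{q^-\}$.

**Lemma 4.1.** *Let the trajectory be typical from a large time $n$, with $S_n=\{q\}$ and $i=i(q)$. Let $k$ be finite, $n\le k\le n'$, and suppose that the times $n,\dots,k-1$ are regular. Then the coordinates $i+1$ and $i+2$ change by $o(1)$ between $n$ and $k$. Moreover, for some $R\in[R_n,R_k]$,*
$$
\theta_k^i=\theta_n^i-(t_k-t_n)+o(1)\ge\min\{\theta_n^i,0\}-o(1),\tag{4.1}
$$
$$
\theta_k^{i-1}=\min\{\theta_n^{i-1}+\kappa_q(t_k-t_n),R\}+o(1).\tag{4.2}
$$
*If $k=n'$ and $S_{n'}=\{q^\pm\}$, then also*
$$
\theta_{n'}^i\le\log n',\qquad\pm(\theta_{n'}^{i-1}-\tau_q\theta_{n'}^{i+1})\ge-3M\log n'.\tag{4.3}
$$

*Proof.* Before time $k$ the configuration stays in $\mathsf S_q$, since backward exits are forbidden. Call $l\in(n,k]$ *exceptional* if $l=k$, or $S_l\ne\{q\}$, or $\theta_l^i\le0$. By (∗) and (T2), there are at most $n^{\eta/2}+1$ exceptional times. Their step sizes sum to $O(n^{-\eta/2})$.

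At every other time $l$, the increment before projection is $\gamma_l(\kappa_qe_{i-1}-e_i)$, and coordinate $i$ is positive and not projected. This gives (4.1) and the claim about coordinates $i+1$ and $i+2$.

Projections are 1-Lipschitz. So, up to $o(1)$, coordinate $i-1$ follows the projected recursion with non-negative increments $\kappa_q\gamma_l$. If $y=\theta_n^{i-1}+\kappa_q(t_k-t_n)$, that recursion ends between $\min\{y,R_n\}$ and $\min\{y,R_k\}$. This gives (4.2).

For (4.3), apply (T1) to the last move out of $\{q\}$ and to the last move out of $\{\bar q\}$ before $n'$. All later times up to $n'$ are exceptional, so the parameter changes by $o(1)$ after these moves. ∎

We call a time $n$ *clean* if the guard spins vanish, $S_n=\{q\}$ for some $q\in Q$, and $-1\le\theta_n^{i-1}\le\log n$, where $i=i(q)$. With $j=j(q)$, its contents are defined by
$$
(u_j,u_{j+1},u_{j+2}):=(\theta_n^i,\theta_n^{i+1},\theta_n^{i+2}).
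$$
A *passage* is a finite interval $[n,n']$ of regular times such that $n$ is clean.

**Theorem 4.2.** *In (1) and (3), let the trajectory be typical from a large time $n$.*

1. *Let $[n,n']$ be a passage with $S_n=\{q\}$ and initial contents $u$. Then $n'$ is clean, its contents satisfy $\min u'\ge\Lambda\log n'$, and $t_{n'}-t_n\le\max u+1$. The passage executes $q$ with a cap in $[R_n,R_{n'}]$ and with error*
$$
\rho=\frac{10M\log n'}{\min u'}\le10^{-3}.\tag{4.4}
$$
2. *Almost every trajectory that does not converge to $\theta^*$ consists, from some time on, of an infinite sequence of passages.*
3. *There is a constant $\Lambda'=\Lambda'(\eta)$ such that $[n,n']$ is a passage whenever $n$ is clean and its contents are positive and satisfy*
$$
\min u\ge\Lambda'\log(n+\max u).\tag{4.5}
$$

*Proof.* (1) At a clean regular time $n$, all contents are at least $\Lambda\log n$, by Lemma 3.1(1). Hence (4.1) and (4.3) give $-o(1)\le\theta_{n'}^i\le\log n'$, so $n'$ is clean. They also give
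$$
u_j-\log n'-o(1)\le t_{n'}-t_n\le u_j+o(1).
$$
At time $n'$, the contents $u'_{j+1},u'_{j+2},u'_j$ occupy the coordinates $i+1,i+2,i-1$. The first two have changed by $o(1)$, and by (4.2),
$$
\bigl|u_j'-\min\{\kappa_qu_j,R\}\bigr|\le M\log n'.
$$
Dividing this inequality and the second one in (4.3) by $u_j'$ gives (4.4).

(2) By Proposition 3.3, all late times are regular. By (∗) and (T2), configurations of the form $\{q\}$ are visited at arbitrarily late times $n$. For such $n$, (4.1) bounds $t_k$ for $k\le n'$, so $n'<\infty$. By (4.3) and Lemma 3.1(1), $\theta_{n'}^{i+1}>0$. Applying (4.1) and (4.3) again from $n'$, we find that $(n')'$ is clean. Now apply (1) repeatedly.

(3) We show by induction that every finite $k\in[n,n']$ is regular and satisfies
$$
\mu(\theta_k)>16\eta^{-1}\Lambda\log k.\tag{4.6}
$$
Suppose that this holds at all times of $[n,k)$. Then the guard spins vanish and $S_k$ is legal. For $k=n$ this is assumed, and for $k>n$ it follows from Lemma 3.1(3) and (T1).

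By Lemma 4.1, all coordinates of $\theta_k$ are at least $-2$, and three of them are at least $\min u/M-2$. Indeed, the latter holds for coordinates $i+1$ and $i+2$. It holds for coordinate $i$ if $t_k-t_n\le u_j/2$, and otherwise for coordinate $i-1$, because $R_n\ge u_j$. Thus
$$
\mu(\theta_k)\ge\frac{\min u}{M(1+M^2)}-2 .
$$
Also $t_k\le t_n+\max u+1$, so Condition 2.1 gives $\log k\le2\eta^{-1}\log(n+\max u)$. For a suitable $\Lambda'$, (4.6) follows from (4.5). The bound on $t_k$ also shows that $n'<\infty$. ∎

## 5. Undecidability

### 5.1. Counter machines

A *two-counter machine* has counters $c_1,c_2\in\{0,1,\dots\}$ and a finite list of commands of three kinds:

- increase $c_j$ and go to a given command;
- if $c_j=0$ go to one given command, and otherwise decrease $c_j$ and go to another;
- halt.

It is *mortal* if it halts from every command and all counter values. We use two known facts. Whether a machine halts from its first command with $c_1=c_2=0$ is $\Sigma^0_1$-complete [16]. Whether it is mortal is $\Pi^0_2$-complete [15]; the argument is recalled in Appendix A. We may assume that the first command is not a halt.

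We translate the first two kinds of command into a cyclic program, using a base gain $\beta\in\{16,1/16\}$. A *round* consists of three instructions acting on $u_1,u_2,u_3$ in this order. Between rounds, counter $j$ is represented by
$$
r_j:=u_j/u_{j+1}=8^{c_j},\qquad j=1,2 .
$$

- A round with gains $(8^{\pm1}\beta,\beta,\beta)$ changes $c_1$ by $\pm1$.
- A round with gains $(\beta,\beta,8^{\mp1}\beta)$ changes $c_2$ by $\pm1$.
- A round with gains $(\beta,\beta,\beta)$, whose $j$th instruction has threshold $\beta\tau$, compares $r_j$ with $\tau$ and leaves both counters unchanged.

Unused thresholds equal one, and the corresponding verdicts are ignored. Verdicts needed later are remembered by duplicating instructions. The *drain* is a round with gains $(1/2,1/2,1/2)$ which is repeated for ever.

To test $c_j$, first compare $r_j$ with 4. If the verdict is $+$, declare $c_j$ positive. Otherwise compare $r_j$ with 2. If the verdict is now $-$, declare $c_j$ zero, and otherwise enter the drain.

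All gains and thresholds lie in $[2/M,M/2]$. Outside the drain, all gains are at least 2 if $\beta=16$, and at most $1/2$ if $\beta=1/16$. A test returns the correct answer as long as the accumulated error in $r_j$, including that of the comparison, is less than a factor 2.

An infinite sequence of passages cannot use only gains at most $1/2$. The contents would tend to zero, contrary to Theorem 4.2(1). In particular, it never enters the drain.

### 5.2. The unmodified algorithm and fast expansion

**Theorem 5.1.** *Suppose that $\liminf R_n/t_n>0$, which includes $R_n\equiv\infty$. From any two-counter machine one can compute an admissible Ising model with four parameters such that, for every starting point,*
$$
\mathbb P(\theta_n\to\theta^*)=1\iff\text{the machine is mortal}.
$$
*Hence the set of convergent four-parameter models is $\Pi^0_2$-hard. It is $\Pi^0_2$-complete if $(\gamma_n)$ is computable and $(R_n)$ is computable or identically infinite.*

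*Proof.* Take $\beta=16$ and translate each halting command as the drain.

*Removing the cap.* If $H$ is replaced by $\lambda H$ with $\lambda>0$, then $(\lambda\theta_n)$ follows Algorithm 1.1 for $H$, with steps $\lambda^2\gamma_n$ and radii $\lambda R_n$. These satisfy Condition 2.1 with the same $\eta$. Fix a positive rational lower bound for $\liminf R_n/t_n$. From it we can compute a rational $\lambda$ which reduces the proof to the case
$$
\liminf R_n/t_n>M\max_x|H(x)|.
$$
Since $|\theta_n|\le|\theta_0|+t_n\max_x|H(x)|$, the cap in Theorem 4.2(1) is then inactive at late times.

*Non-convergence gives an infinite run.* Suppose that convergence fails with positive probability. By Theorem 4.2(2), some typical trajectory consists eventually of passages $[n_m,n_{m+1}]$, $m\ge0$. It avoids the drain, so all gains are at least 2. With constants depending on the trajectory, the contents at time $n_m$ lie between $c(3/2)^{m/3}$ and $CM^m$. Hence $t_{n_m}\le CM^m$ and $\log n_m\le C(m+1)$. By (4.4), the errors are summable.

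It follows that, between rounds,
$$
\log_2r_j=\omega_j+3c_j+o(1).
$$
Here $\omega_j\in(-3/2,3/2]$ is fixed, and the integer $c_j$ changes exactly as the executed commands prescribe. At late times, the verdict "positive" implies $\omega_j+3c_j\ge2-o(1)$, so $c_j\ge1$. The verdict "zero" implies $\omega_j+3c_j\le1+o(1)$, so $c_j\le0$.

A counter is decreased only after a positive verdict. Thus each $c_j$ is eventually either non-negative or equal to a negative constant. In the second case it is never changed again and every test of it returns zero, so we may replace it by 0. The tail of the trajectory is then an infinite run of the machine.

*An infinite run gives divergence.* Suppose that the machine runs for ever from some command with counters $(c_1,c_2)$. Let $q$ be the first instruction translating that command, taken with phase 1. For a large $n$ put $W=\sqrt{t_n}$, and apply Lemma 2.6 with
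$$
\vartheta=W\,(8^{c_1+c_2},\,8^{c_2},\,1,\,0)\in\mathcal R_n
$$
and with the state in which only the spin $q$ equals one. With positive probability we reach a clean time $n_0$ such that $|\theta_{n_0}-\vartheta|\le1$ and $t_{n_0}\le CW^2$. By Lemma 2.4, the trajectory is then typical from $n_0$ with probability at least $1/2$.

On this event, suppose that the first $m$ passages have taken place and agree with the run of the machine. The contents at time $n_m$ then lie between $cW(3/2)^{m/3}$ and $CWM^m$, and
$$
\log(n_m+\max u)\le C(\log W+m),
$$
with constants independent of $m$ and $W$. If $W$ is large, (4.5) holds, so there is a further passage. By (4.4), the errors up to and including that passage sum to at most $C\log W/W$. Its verdict, if used, is therefore correct. By induction there are infinitely many passages, and $|\theta_k|\to\infty$.

*Upper bound.* By Theorem 2.5, almost surely $\theta_n\to\theta^*$ or $|\theta_n|\to\infty$. The function $\|h\|$ is bounded, and by strict concavity it is bounded away from zero outside a neighbourhood of $\theta^*$. Hence a model is convergent if and only if
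$$
\forall m\ \exists n\ge m:\quad\mathbb E\|h(\theta_n)\|<1/m .
$$
For computable sequences this expectation is a finite sum of computable reals, uniformly in $n$ and in the model. The displayed property is therefore $\Pi^0_2$. ∎

### 5.3. Slowly expanding projections

When the boxes grow slowly, the contents cannot grow geometrically and the preceding argument fails. We let them shrink instead, and use the projection itself to restart the computation.

**Condition 5.2.** The radii are finite. For every $C<\infty$, we have $R_k/R_n\to1$ as $n\to\infty$, uniformly over $k\ge n$ such that $t_k-t_n\le CR_n$.

For $\gamma_n=cn^{-\alpha}$, this holds if $R_n\sim c'(\log n)^p$ with $p>0$, or if $R_n\sim c'n^p$ with $0<p<1-\alpha$.

**Theorem 5.3.** *From any two-counter machine and $\eta$ one can compute an admissible Ising model with four parameters, such that the following hold under Condition 5.2 for every starting point. Run the machine from its first command with zero counters.*

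1. *If it does not halt, then $\theta_n\to\theta^*$ almost surely.*
2. *If it halts, there is a finite $C_*$, depending only on the machine and $\eta$, such that $\mathbb P(|\theta_n|\to\infty)>0$ whenever $\liminf R_n/\log n>C_*$.*
3. *If it executes $T$ commands before reaching a halt, then $\theta_n\to\theta^*$ almost surely whenever $\limsup R_n/\log n\le(3/2)^T$.*

*In particular, if $R_n/\log n\to\infty$, the model is convergent if and only if the machine does not halt.*

*Proof.* Take $\beta=1/16$ and translate each halting command as the following *refill*. Repeat a round with all gains 16 and all thresholds 2, until a round returns three verdicts $-$. Then make one more round with all gains 16, and go to the first command.

A *restart* is a clean time $n$, at the first instruction of the first command, at which all contents lie in $[\mathrm e^{-0.01}R_n,R_n]$. We first establish two facts about sequences of late passages.

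*A refill ends with a restart.* A passage starting at $n$ increases $t$ by at most $R_n+1$. By Condition 5.2, it changes the radius by a factor $1+o(1)$. In this part of the proof, divide the contents by the current radius, so that they are at most one. Each passage is then an execution with cap 1 and error at most $0.002$. A round of the refill, from $u$ to $u'$, satisfies
$$
u_j'\ge\mathrm e^{-0.006}\min\{16u_j,1\},\qquad j=1,2,3.\tag{5.1}
$$
After at most $C(1+|\log\min u|)$ rounds, with $C$ absolute, all contents are at least $\mathrm e^{-0.006}$. The next round then returns three verdicts $-$, so the loop ends.

Conversely, suppose that a round returns three verdicts $-$. Allowing for the errors, each of $u_1'/u_2$, $u_2'/u_3$ and $u_3'/u_1'$ is at most $2\mathrm e^{0.008}<2.1$. Multiplying these gives
$$
(u_2'/u_2)(u_3'/u_3)<9.3 .
$$
By (5.1), both factors are at least $\mathrm e^{-0.006}$, so both are less than 10. By (5.1) again, $16u_2>1$ and $16u_3>1$. Hence $u_2',u_3'\ge\mathrm e^{-0.006}$ and $u_1'\ge u_3'/2.1>1/16$. After the extra round all contents are at least $\mathrm e^{-0.006}$, which is a restart.

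*After a restart the simulation is correct.* Until the next refill, all gains are at most $1/2$. Three consecutive passages therefore multiply $\min u$ by at most $2/3$. By (4.4), the errors satisfy $\rho_{m+3}\ge\frac32\rho_m$. Each error is at most $10^{-3}$, so their sum is at most $0.009$, however many passages have taken place. The accumulated error in $\log r_j$, including the initial one and that of a comparison, is below $0.03$. All tests are therefore correct.

Suppose now that convergence fails with positive probability. By Theorem 4.2(2), some typical trajectory consists eventually of passages. It cannot stay outside the refill for ever, since all gains there are at most $1/2$. It therefore has infinitely many restarts, each followed by a correct simulation which reaches a halting command. This proves (1).

Such a simulation, started at time $n$, takes at least $T$ rounds. Theorem 4.2(1) gives $\Lambda\log n\le(2/3)^TR_n$. This holds for infinitely many $n$, which proves (3).

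For (2), apply Lemma 2.6 with $n$ large and $\vartheta=R_n(1,1,1,0)$. As target state take the first instruction of the first command, with phase 1. By Condition 5.2, the time $n_0$ so reached is a restart. With positive probability, the trajectory is also typical from $n_0$.

Consider a late restart. By the two facts above, the simulation and the subsequent refill require a number of passages bounded in terms of the machine. As long as these passages take place, the contents at their endpoints $k$ lie in $[c_*R_k,R_k]$, where $c_*>0$ depends only on the machine. If $\liminf R_k/\log k>C_*:=2\Lambda'/c_*$, then (4.5) holds at each such endpoint. By Theorem 4.2(3), all these passages take place and lead to another restart. By induction all times after $n_0$ are regular, and $|\theta_k|\to\infty$. ∎

### 5.4. Consequences

By a *checkable criterion* we mean an algorithm which takes a model and a finite certificate, and accepts only if the model is convergent. The certificate may describe a Lyapunov function, a scaling limit or any other object, together with a formal verification of its properties.

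**Corollary 5.4.** *Suppose either that $\liminf R_n/t_n>0$, or that Condition 5.2 holds and $R_n/\log n\to\infty$. For every checkable criterion there are infinitely many convergent four-parameter Ising models for which no certificate is accepted.*

*Proof.* The models with an accepted certificate form a recursively enumerable set, and adding finitely many models preserves this. By Theorems 5.1 and 5.3, the convergent models do not form such a set. ∎

At the logarithmic scale itself, the constant matters. Take $\gamma_n=cn^{-\alpha}$ and $R_n=r\log(n+2)$. Let $r_*\in[0,\infty]$ be the infimum of those $r>0$ for which a given admissible model is not convergent.

**Corollary 5.5.** *A positive lower bound for $r_*$ can be computed from the model. For four-parameter models it is undecidable whether $r_*<\infty$, and no computable function of the model bounds the finite values of $r_*$.*

*Proof.* Theorem 2.5 gives $r_*\ge b$. For the model of Theorem 5.3, $r_*$ is finite exactly when the machine halts, and then $r_*\ge(3/2)^T$. A computable bound on the finite values would give a computable bound on halting times. ∎

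**Remark 5.6.** These are worst-case results, and the models constructed have dense interactions with large coefficients. They do not exclude complete criteria for restricted classes. We do not know whether convergence is decidable for $d\le3$, for $\gamma_n=1/n$, or for models in which every coupling is a free parameter.

## Appendix A: Mortality of two-counter machines

We recall why mortality is $\Pi^0_2$-hard; compare [15, 16]. It is $\Pi^0_2$-complete to decide whether a machine $\mathcal M$ with finitely many counters halts on every input.

Construct $\mathcal M'$ with additional counters for a stored input, a budget, a timer and copying. It repeats the following outer loop.

1. Clear all counters except the stored input and the budget.
2. Copy these two into the input counter and the timer.
3. Run $\mathcal M$, decreasing the timer at each command, and halt if $\mathcal M$ halts.
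4. When the timer is exhausted, increase the budget and begin again.

Each inner loop decreases a counter which it never increases. From any configuration, $\mathcal M'$ therefore halts or reaches the start of the outer loop. From there it runs for ever exactly when $\mathcal M$ does not halt on the stored input. So $\mathcal M'$ is mortal if and only if $\mathcal M$ halts on every input.

Minsky's reduction to two counters stores the counters of $\mathcal M'$ as exponents of distinct primes in $c_1$. Each command is replaced by loops which transfer $c_1$ to $c_2$ and back. These loops terminate from any configuration and leave $c_2=0$. Before each simulated command, insert a test which halts if $c_1=0$. Every positive $c_1$ encodes counter values for $\mathcal M'$, its other prime factors being irrelevant. The resulting machine is mortal if and only if $\mathcal M'$ is.

## Appendix B: Nomenclature

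The constants are chosen in the following order.

- $\eta$, in Condition 2.1, controls the step sizes.
- $M$ and $\Lambda$, in Section 3, are absolute. They bound the gains and set the size of the contents relative to $\log n$.
- $D$, in Section 3.2, is the penalty for illegal configurations.
- $B_0$, $B$ and $b$, in Section 3.2, bound $H_0$, the depth, and the radius in Theorem 2.5.
- $K$, in Section 3.2, is the strength of the guard spins. None of the preceding constants depends on it.
- $\Lambda'$, in Theorem 4.2, is the margin that keeps the guard spins off. It does not enter the model.
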